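\documentclass{article}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\lP}{\underline{P}}
\newcommand{\uP}{\overline{P}}
\newcommand{\lE}{\underline{E}}
\newcommand{\uE}{\overline{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\hM}{\widehat{M}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Example}{Example}

\title{Exact Laws of Large Numbers under Irrelevance\\
of Events with Positive Lower Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Epistemic irrelevance can be weakened by imposing it only on conditioning
events of positive lower probability. Cozman showed by an example that
the law of large numbers may then fail. We determine, for every common
marginal credal set, whether it fails and by how much. On a finite space
the weak and strong laws hold exactly when the marginal set is closed under
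conditioning on the set of outcomes of upper probability less than one.
On any space, if the marginal set contains no zero-one measure, Hoeffding's
inequality holds up to a constant factor for small deviations. We also
find the exact exponent of large deviations, which can be strictly smaller
than under epistemic irrelevance. Neither countable additivity nor
disintegrability is assumed.
\end{abstract}

\section{Introduction}

This paper is about averages of variables $X_1,X_2,\dots$ whose joint
distribution is only known to lie in a set $K$. We make one assumption
on their dependence: for every $n$, every bounded function $f$, and every
event $A$ determined by $X_{1:n}=(X_1,\dots,X_n)$,
\begin{equation}\label{eq:positive}
\uE[f(X_{n+1})\mid A]=\uE[f(X_{n+1})]
\qquad\text{provided that }\lP(A)>0 .
\end{equation}
Here $\uE$ and $\lP$ are the upper expectation and lower probability of
$K$. We call this assumption {\em positive irrelevance}. It is the
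version of irrelevance available to anyone who declines to condition on
events that some admissible measure regards as null, as in the theory of
Giron and Rios \cite{Giron}.

Without the proviso, Expression (\ref{eq:positive}) is Walley's epistemic
irrelevance \cite{Walley}. De Cooman and Miranda \cite{CM} proved weak
and strong laws of large numbers in that case. Cozman \cite{Cozman}
sharpened their inequalities to
\[
\uP\left(\frac1n\sum_{i=1}^n\bigl(X_i-\uE[X_i]\bigr)\ge\epsilon\right)
\le e^{-2n\epsilon^2}
\]
for variables in $[0,1]$, and showed that events of {\em upper} probability
zero may be exempted. He also considered Expression (\ref{eq:positive}),
and set it aside after constructing binary variables, with
$P(X_i=1)\in[1-\delta,1]$, that satisfy it and violate the weak law.

We ask how typical that example is. {\em For which marginal sets does
positive irrelevance imply a law of large numbers, and what replaces the
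law for the others?} We know of no earlier treatment of this question.
For a common marginal set $M$, the answer depends on the number
\[
\rho=\max_{p\in M}\ \inf\{p(B):\lP(X_1\in B)>0\}.
\]
A single event with $0<\lP(X_1\in B)\le\uP(X_1\in B)<1$ forces
$\rho\le1/2$, and $\rho=1$ only if $M$ contains a zero-one measure.
\begin{itemize}
\item If $\rho<1$, the displayed inequality holds for small $\epsilon$ up
to a factor independent of $n$ (Theorem \ref{th:hoeffding}). The exact
exponent of large deviations involves $\rho$ and the affine hull of $M$
(Theorem \ref{th:rate}).
\item For every $M$, the limiting upper probability of a one-sided deviation
has an explicit formula (Theorem \ref{th:limit}). This gives a necessary
and sufficient condition for the weak law (Theorem \ref{th:criterion}).
For binary variables, Cozman's marginals and their mirror images are the
only ones for which the law fails.
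\item The laws extend to unbounded variables and to marginals that vary
with time (Theorem \ref{th:unbounded}). For instance, inserting
infinitely many fair coins among variables with Cozman's marginals,
however sparsely, restores the weak law.
\end{itemize}

The usual routes to such results start from factorization of upper
expectations \cite{CM,Cozman}, Peng's independence \cite{Peng},
pseudo-independence \cite{Li}, or negative dependence \cite{Zhang}; for
large deviations see \cite{Hu,Lacker,TZ}. The closest precedents for
Theorems \ref{th:rate} and \ref{th:limit} are Lacker's limit theorems
\cite{Lacker} for processes all of whose conditional distributions lie in
$M$. These routes are not available here: Example \ref{ex:rate} shows that
factorization can fail by an exponential factor even when $\rho=1/2$.

\section{Expectations, positive events, and the largest model}

The variables take values in an arbitrary nonempty set $\cX$. Events are
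identified with their indicators, $h^+$ and $h^-$ are positive and negative
parts, and $\|h\|=\sup|h|$. Let $\Delta$ be the set of finitely additive
probabilities on all subsets of $\cX$, and write $p(f)$ for the expectation
of a bounded $f$. We give $\Delta$ the compact topology generated by the
maps $p\mapsto p(f)$.

The marginal sets $M_i\subseteq\Delta$ are nonempty, closed and convex. Put
\[
\uE_i[f]=\max_{p\in M_i}p(f),\qquad \lE_i[f]=-\uE_i[-f],\qquad
H_i=\{h\text{ bounded}:\uE_i[h]\le0\}.
\]
By separation, $p\in M_i$ if and only if $p(h)\le0$ for all $h\in H_i$.
When all marginal sets coincide we drop the index.

A {\em joint measure} $P$ is a positive normalized linear functional $E_P$
on the bounded functions of finitely many $X_i$. For finite $\cX$ these are
just the ordinary probability measures on sequences. Any choice of
$p_w\in\Delta$, for each finite string $w$, defines a joint measure by
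integrating out the last variable first; following \cite{DS} we call it
{\em strategic}. Products $p_1\otimes p_2\otimes\cdots$ and powers
$p^\infty$ are understood in this way.

\subsection{The largest model}

An event is {\em positive} for a set of measures if its lower probability
under that set is positive. A set $K$ of joint measures that satisfies
Expression (\ref{eq:positive}), with marginal upper expectations $\uE_i$,
has the property
\begin{equation}\label{eq:onesided}
E_P[A\,h(X_{n+1})]\le0
\end{equation}
for all $P\in K$, $n\ge0$, $h\in H_{n+1}$, and $A\subseteq\cX^n$ positive
for $K$.

Let $K^*$ be the union of all sets with this property. An event positive
for $K^*$ is positive for each of them, so $K^*$ has the property too.
It contains the set $K_0$ of strategic measures with $p_w\in M_{n+1}$ for
$w\in\cX^n$, as these satisfy Expression (\ref{eq:onesided}) for all $A$.
The product measures in $K_0$ give equality in
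Expression (\ref{eq:positive}). Thus $K^*$ is the largest positively
irrelevant model with the given marginals.

{\em From now on $\uP$ and $\lP$ refer to $K^*$.} An upper bound on $\uP$
is therefore the same thing as an upper bound valid in every model.

Given real functions $f_i$, put
\[
S_n=\sum_{i=1}^n f_i(X_i),\qquad
\underline\mu_n=\frac1n\sum_{i=1}^n\lE_i[f_i],\qquad
\overline\mu_n=\frac1n\sum_{i=1}^n\uE_i[f_i],
\]
and let $F_n$ be the event that $S_n/n$ lies outside
$(\underline\mu_n-\epsilon,\overline\mu_n+\epsilon)$. The {\em weak law}
says that $\uP(F_n)\to0$ for every $\epsilon>0$. The {\em strong law}, in
the finitary form of \cite{CM,Cozman}, says that for every $\epsilon>0$,
\[
\lim_{N\to\infty}\ \sup_{N'}\ \uP(F_N\cup\dots\cup F_{N+N'})=0 .
\]

\subsection{Small positive events}

For $p\in\Delta$ define
\[
\rho_i(p)=\inf\{p(B):B\text{ positive for }M_i\},\qquad
\rho_i=\max_{p\in M_i}\rho_i(p),\qquad r_n=\prod_{i=1}^n\rho_i ,
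\]
with $r_0=1$. The maximum exists by upper semicontinuity.

Any event becomes positive when a positive event is added to it. So a
positive event of small probability gives approximate control of all
events. The first lemma makes this precise.

\begin{Lemma}\label{lem:upper}
Let $P\in K^*$ and $h\in H_{n+1}$, and let $W$ be a function of $X_{1:n}$
with values in $[0,1]$. If $T=B_1\times\dots\times B_n$, with $B_i$
positive for $M_i$, then
\begin{equation}\label{eq:key}
E_P\bigl[(T+(1-T)W)\,h(X_{n+1})\bigr]\le0 .
\end{equation}
Moreover,
\begin{equation}\label{eq:budget}
E_P[W\,h(X_{n+1})]\le r_n\,\uE_{n+1}[h^-].
\end{equation}
\end{Lemma}
{\em Proof.}
If $A\subseteq\cX^{i-1}$ is positive for $K^*$, the distribution of $X_i$
given $A$ lies in $M_i$ for every member of $K^*$. Hence $A\times B_i$ is
positive, and by induction so is $T$. Put $V=T+(1-T)W$. The events
$\{V\ge j/k\}$, for $1\le j\le k$, contain $T$ and so are positive.
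Their average is within $1/k$ of $V$. Apply Expression (\ref{eq:onesided})
to each and let $k\to\infty$ to get Expression (\ref{eq:key}).

Since $V=W+T(1-W)$ and $T$ is positive,
\[
E_P[W h(X_{n+1})]\le E_P[T h^-(X_{n+1})]\le P(T)\,\uE_{n+1}[h^-].
\]
Now fix $\eta>0$ and choose the $B_i$ in turn. The distribution of $X_i$
given $B_1\times\dots\times B_{i-1}$ lies in $M_i$, so it gives some
positive $B_i$ probability at most $\rho_i+\eta$. Then
$P(T)\le\prod_{i\le n}(\rho_i+\eta)$, and we let $\eta\to0$. $\Box$

\medskip
The second lemma shows that positive events cannot be much smaller than
this, and lets us construct members of $K^*$. Call $A\subseteq\cX^n$
{\em large} if
\[
(p_1\otimes\dots\otimes p_n)(A)\ge\prod_{i=1}^n\rho_i(p_i)
\qquad\text{for all }p_1,\dots,p_n\in\Delta .
\]

\begin{Lemma}\label{lem:lower}
If a joint measure $P$ satisfies Expression (\ref{eq:onesided}) for all
$n\ge0$, all $h\in H_{n+1}$ and all large $A\subseteq\cX^n$, then
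$P\in K^*$.
\end{Lemma}
{\em Proof.}
It suffices to show that every event positive for $K_0$ is large, since
then $K_0\cup\{P\}$ is one of the sets whose union is $K^*$. We use
induction on $n$, the case $n=0$ being trivial.

Let $A\subseteq\cX^n$ be positive for $K_0$. Let $A'$ consist of those
$w\in\cX^{n-1}$ whose section $A_w$ is positive for $M_n$. Take
$Q\in K_0$ and, for each $w\in\cX^{n-1}\setminus A'$, replace $p_w$ by a
member of $M_n$ that vanishes on $A_w$; one exists by compactness. The
resulting $Q'\in K_0$ has $Q'(A)\le Q(A')$. So $A'$ is positive for $K_0$,
and hence large. Finally $p_n(A_w)\ge\rho_n(p_n)$ for $w\in A'$, so $A$ is
large. $\Box$

\medskip
For a common marginal set $M$, let $\cD$ be the set of $d\in\Delta$ that
give probability one to every event positive for $M$.

\begin{Lemma}\label{lem:zeroone}
We have $\cD\subseteq M$, and the following are equivalent:
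(i) $\rho<1$; (ii) $\cD$ is empty; (iii) no member of $M$ gives every
event probability zero or one; (iv) some finite family of positive events
has empty intersection.
\end{Lemma}
{\em Proof.}
Take $h\in H$, $c>0$ and $B=\{h\le c\}$. For $p\in M$ we have
$0\ge p(h)\ge c-(c+\|h\|)p(B)$, so $B$ is positive. Thus $d(h)\le c$ for
$d\in\cD$, and letting $c\to0$ gives $\cD\subseteq M$.

This inclusion shows that (i) implies (ii). A zero-one member of $M$
belongs to $\cD$, so (ii) implies (iii). If (iv) fails, some ultrafilter
contains all positive events, and it defines a zero-one measure in
$\cD\subseteq M$; so (iii) implies (iv). If $m$ positive events have empty
intersection, then $\rho\le1-1/m$. $\Box$

\section{Bounded variables}

\subsection{Concentration inequalities}

Our first result follows the exponential method of Hoeffding
\cite{Hoeffding}, as used in \cite{Cozman}, with
Expression (\ref{eq:budget}) in place of factorization.

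\begin{Theorem}\label{th:hoeffding}
If $\sup f_i-\inf f_i\le1$ for all $i$, then for every $\epsilon>0$,
\[
\uP(S_n/n\ge\overline\mu_n+\epsilon)\le
e^{-2n\epsilon^2}\sum_{k=0}^{n-1}r_ke^{4k\epsilon}.
\]
The same bound holds for $\uP(S_n/n\le\underline\mu_n-\epsilon)$.
\end{Theorem}
{\em Proof.}
Put $s=4\epsilon$, $\lambda=e^{s^2/8}$ and $g_i=\exp(s(f_i-\uE_i[f_i]))$.
Hoeffding's lemma says that $p(e^{sh})\le\lambda$ if $p(h)\le0$ and
$\sup h-\inf h\le1$; see \cite[Appendix]{Cozman} for finitely additive $p$.
Hence $g_i-\lambda\in H_i$. Also $0\le g_i\le e^s$ and
$(g_i-\lambda)^-\le\lambda$.

Fix $P\in K^*$ and let $m_k=E_P[\prod_{i\le k}g_i(X_i)]$. Then
$m_1\le\lambda$, and Expression (\ref{eq:budget}) gives
$m_{k+1}\le\lambda m_k+\lambda r_ke^{sk}$. As $\lambda\ge1$, we get
$m_n\le\lambda^n\sum_{k<n}r_ke^{sk}$. Markov's inequality gives the first
bound, and replacing $f_i$ by $-f_i$ gives the second. $\Box$

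\medskip
For a common marginal set with $\rho e^{4\epsilon}<1$, the sum is at most
$1/(1-\rho e^{4\epsilon})$. In particular the bound is at most
$4e^{-2n\epsilon^2}$ when $\rho\le1/2$ and $\epsilon\le1/10$.

For the rest of this section $M_i=M$ and $f_i=f$. If $\rho=0$,
Expression (\ref{eq:budget}) shows that Expression (\ref{eq:onesided})
holds for all events, so the proviso costs nothing. We now find the exact
exponent when $0<\rho<1$. For nonempty convex $C\subseteq\Delta$, define
\[
\Lambda_C(s)=\sup_{q\in C}\ln q(e^{sf}),\qquad
I_C(t)=\sup_{s\ge0}\,(st-\Lambda_C(s)).
\]
Let $\hM$ be the intersection of $\Delta$ with the affine hull of $M$, with
no closure taken. It consists of the $q\in\Delta$ of the form
\begin{equation}\label{eq:affine}
q=(1+a)p'-ap'',\qquad p',p''\in M,\quad a>0 .
\end{equation}
Put $G=\max\{\ln(1/\rho),I_{\hM}\}$, and let $J$ be the largest convex
function below $\min\{G,I_M\}$. As $G$ and $I_M$ are convex,
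\begin{equation}\label{eq:J}
J(t)=\inf\bigl\{\alpha G(t_1)+(1-\alpha)I_M(t_2):
t=\alpha t_1+(1-\alpha)t_2\bigr\},
\end{equation}
where $\alpha\in[0,1]$ and both $G(t_1)$ and $I_M(t_2)$ are finite.

\begin{Theorem}\label{th:rate}
If $0<\rho<1$ and $0\le f\le1$, then
\[
\lim_{n\to\infty}\frac1n\ln\uP(S_n\ge nt)=-J(t)
\]
for every real $t$, except possibly the right endpoint of $\{J<\infty\}$.
\end{Theorem}
{\em Proof.}
{\em Conditional distributions lie in $\hM$.}
Fix $P\in K^*$, $k\ge1$, and $A\subseteq\cX^k$ with $P(A)>0$. Write $q_A$
for the distribution of $X_{k+1}$ given $A$. If $A$ is disjoint from an
event $T\subseteq\cX^k$ that is positive for $K^*$, then
\[
P(A)\,q_A=P(A\cup T)\,q_{A\cup T}-P(T)\,q_T ,
\]
so $q_A\in\hM$. By Lemma \ref{lem:zeroone}(iv), any $A$ splits into
finitely many pieces, each disjoint from a positive event $\{X_1\in B_j\}$.
As $\hM$ is convex, $q_A\in\hM$ in all cases.

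It follows that $E_P[We^{sf(X_{k+1})}]\le e^{\Lambda_{\hM}(s)}E_P[W]$ for
indicators $W$ depending on $X_{1:k}$, and by uniform approximation for all
bounded $W\ge0$ depending on $X_{1:k}$. Iteration and Markov's inequality
give
\begin{equation}\label{eq:crude}
P(S_k\ge ku)\le e^{-kI_{\hM}(u)} .
\end{equation}

{\em Upper bound.}
Let $u\mapsto su-b$ be an affine function below $J$. As $J$ vanishes on
$(-\infty,0]$, we have $s\ge0$. If $u$ is a subgradient of $\Lambda_M$ at
$s$, then $su-b\le I_M(u)=su-\Lambda_M(s)$. Hence $\Lambda_M(s)\le b$; that
is, $h=e^{sf}-e^b$ belongs to $H$.

For $k\ge1$ and $0\le j\le k$, put $W_j=\{j\le S_k<j+1\}\,e^{s(S_k-j-1)}$.
By Expressions (\ref{eq:budget}) and (\ref{eq:crude}),
\[
E_P[W_jh(X_{k+1})]\le\|h\|\min\{\rho^k,P(S_k\ge j)\}
\le\|h\|e^{-kG(j/k)}\le\|h\|e^{kb-sj}.
\]
So $m_k=E_P[e^{sS_k}]$ satisfies $m_1\le e^b$ and
\[
m_{k+1}-e^bm_k=\sum_{j=0}^ke^{s(j+1)}E_P[W_jh(X_{k+1})]
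\le(k+1)\|h\|e^{s+kb}.
\]
Thus $m_n=O(n^2e^{nb})$ uniformly in $P$, and the upper limit in the
theorem is at most $-(st-b)$. Away from the excluded point, $J$ is the
supremum of the affine functions below it. This proves the upper bound.

{\em Lower bound.}
Take $t,\alpha,t_1,t_2$ as in Expression (\ref{eq:J}), and $\eta>0$.
Lemma \ref{lem:cramer} in the Appendix gives $q\in\hM$ and an integer
$\ell\ge1$ such that
\[
z=q^\infty\bigl(S_\ell\ge\ell(t_1-\eta)\bigr)
\ge e^{-\ell(I_{\hM}(t_1)+\eta)} .
\]
It also gives $q'\in M$ such that, for all large $m$,
\[
(q')^\infty\bigl(S_m\ge m(t_2-\eta)\bigr)\ge e^{-m(I_M(t_2)+\eta)} .
\]
Write $q$ as in Expression (\ref{eq:affine}), and choose $p_0\in M$ with
$\rho(p_0)=\rho$. Put $p=e^{-\eta}p_0+(1-e^{-\eta})p''$ and
$y=e^{-\eta}\rho$. Then $\rho(p)\ge y$, and for every $h\in H$,
\begin{equation}\label{eq:slack}
p(h)\le(1-e^{-\eta})p''(h)\le0,\qquad q(h)^+\le-a\,p''(h).
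\end{equation}

Choose integers $k=k(n)\ge0$ with $k\ell/n\to\alpha$ and
$n-k\ell\to\infty$. Divide the first $k\ell$ variables into $k$ blocks of
length $\ell$. A block {\em succeeds} if the sum of $f$ over it is at least
$\ell(t_1-\eta)$. Let $Q$ be the strategic measure that uses $q$ within a
block if all earlier blocks succeeded, and uses $q'$ in all other
situations. Define
\[
P=(1-\beta)p^\infty+\beta Q,\qquad
\beta=c\min\{1,(y^\ell/z)^k\},\qquad
c=\min\Bigl\{\frac12,\frac{(1-e^{-\eta})y^\ell}{2a}\Bigr\}.
\]

We check that $P\in K^*$. Fix $i\ge0$ and put $j=\lfloor i/\ell\rfloor$.
Under $Q$, the first of the two rules applies to $X_{i+1}$ with probability
$z^j$ if $j<k$, and never otherwise. For $j<k$ we have
$\beta z^j\le cy^{\ell j}\le cy^{i-\ell}$. A large $A\subseteq\cX^i$ has
$p^\infty(A)\ge y^i$. So, for $h\in H$, Expression (\ref{eq:slack}) and
$q'(h)\le0$ give
\[
E_P[A\,h(X_{i+1})]\le\tfrac12y^ip(h)+cy^{i-\ell}q(h)^+
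\le y^i\Bigl(\frac{1-e^{-\eta}}2-cay^{-\ell}\Bigr)p''(h)\le0 .
\]
Lemma \ref{lem:lower} now shows that $P\in K^*$.

Consider the event that all blocks succeed and that $f$ averages at least
$t_2-\eta$ over the remaining $n-k\ell$ variables. We have
$\beta z^k=c\min\{z,y^\ell\}^k\ge ce^{-k\ell(G(t_1)+\eta)}$. Hence for
large $n$ this event has probability at least
\[
c\,\exp\bigl(-k\ell\,G(t_1)-(n-k\ell)I_M(t_2)-n\eta\bigr),
\]
and it implies $S_n\ge n(t-2\eta)$. The constant $c$ does not depend on
$n$. Therefore $\liminf_n n^{-1}\ln\uP(S_n\ge nt')\ge-J(t)$ whenever
$t'<t$. Let $t$ decrease to $t'$ and use continuity of $J$ in the interior
of $\{J<\infty\}$. Where $J$ is infinite there is nothing to prove. $\Box$

\begin{Example}\label{ex:rate}
Take $\cX=\{0,1,2\}$ and $M=\{(1-\delta)u+\delta q:q\in\Delta\}$, where $u$
is uniform on $\{0,1\}$ and $0<\delta<1/2$. The positive events are those
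that meet $\{0,1\}$. So $\rho=1/2$, and $\hM=\Delta$. Let $f$ be the
indicator of the outcome $2$. For $\delta\le t\le1$ we have $G(t)=\ln2$ and
\[
I_M(t)=t\ln\frac t\delta+(1-t)\ln\frac{1-t}{1-\delta}.
\]
The tangent to $I_M$ at $t=2\delta$ passes through the point $(1,\ln2)$.
Hence $J=I_M$ up to $2\delta$, and $J$ follows that tangent from $2\delta$
to $1$.

Under epistemic irrelevance the exponent is $I_M$, so the two assumptions
agree exactly up to twice the contamination level. For $2\delta<t<1$ we
have $J(t)<I_M(t)$, which rules out
$\uE[e^{sS_n}]\le e^{o(n)}\,\uE[e^{sf}]^n$ holding for all $s\ge0$. For
small $\delta$ and $t$ near $1$ we even have $J(t)<2(t-\delta)^2$, so
Hoeffding's exponent cannot be kept for all $\epsilon$.
\end{Example}

\subsection{Laws of large numbers}

When $\rho<1$, both laws follow from Theorem \ref{th:hoeffding} by a union
bound. We now allow any $M$. Let $L_n\in\Delta$ be the empirical
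distribution of $X_{1:n}$. Put $\pi(q)=1$ for $q\in M$, and otherwise
\[
\pi(q)=\sup\{\alpha\in[0,1]:\alpha q+(1-\alpha)d\in M
\text{ for some }d\in\cD\},
\]
with $\sup\emptyset=0$. The next theorem identifies $\pi(q)$ as the upper
probability that the long-run frequencies are near $q$.

\begin{Theorem}\label{th:limit}
For every open $O\subseteq\Delta$ and every closed convex
$C\subseteq\Delta$,
\[
\liminf_{n\to\infty}\uP(L_n\in O)\ge\sup_{q\in O}\pi(q),\qquad
\limsup_{n\to\infty}\uP(L_n\in C)\le\sup_{q\in C}\pi(q).
\]
Consequently, for bounded $f$,
\[
\lim_{n\to\infty}\uP(S_n\ge nt)=\sup\{\pi(q):q(f)\ge t\}
\]
at every $t$ where the right-hand side is continuous.
\end{Theorem}
{\em Proof.}
{\em Lower bound.}
We generalize the mixture in Cozman's example. If $q\in O$, Chebyshev's
inequality gives $q^\infty(L_n\in O)\to1$. This settles the case $q\in M$.
Otherwise, suppose $\alpha q+(1-\alpha)d\in M$ with $d\in\cD$, and take
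$P=\alpha q^\infty+(1-\alpha)d^\infty$. A large event $A$ has
$d^\infty(A)=1$. So for $h\in H$,
\[
E_P[A\,h(X_{n+1})]=\alpha\,q^\infty(A)\,q(h)+(1-\alpha)d(h).
\]
This lies between $(1-\alpha)d(h)$ and $\alpha q(h)+(1-\alpha)d(h)$, and
both are nonpositive. By Lemma \ref{lem:lower}, $P\in K^*$, so the lower
limit is at least $\alpha$.

{\em Upper bound.}
Fix events $B_1,\dots,B_m$ positive for $M$, and put
\[
\theta=\frac1m\sum_{j=1}^mB_j,\qquad
\tau_i=\theta(X_1)\cdots\theta(X_i),\qquad\tau_0=1 .
\]
Then $\tau_i$ is the average of the $m^i$ events
$B_{j_1}\times\dots\times B_{j_i}$. Averaging Expression (\ref{eq:key})
over them gives
\begin{equation}\label{eq:averaged}
E_P\bigl[(\tau_i+(1-\tau_i)W)\,h(X_{i+1})\bigr]\le0
\end{equation}
for $P\in K^*$, $h\in H$, and any $[0,1]$-valued function $W$ of $X_{1:i}$.

Fix $n$ and $h\in H$ with $\|h\|\le1$. Write $L_n(h)=U_n+R(h)$, where
\[
U_k=\frac1n\sum_{i=1}^k(1-\tau_{i-1})h(X_i),\qquad
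R(g)=\frac1n\sum_{i=1}^n\tau_{i-1}\,g(X_i).
\]
We use a smooth potential, a standard device in sequential prediction
\cite{CBL}. The function $\psi(u)=(u+\sqrt{u^2+1/n})/2$ satisfies
$\psi(u)\ge u^+$, $0\le\psi'\le1$, $\psi''\le\sqrt n/2$ and
$\psi(0)=1/(2\sqrt n)$. By Taylor's theorem,
\[
\psi(U_i)\le\psi(U_{i-1})
+\frac1n\psi'(U_{i-1})(1-\tau_{i-1})h(X_i)+\frac1{4n^{3/2}} .
\]
Sum over $i$, add $R(h)$, and apply Expression (\ref{eq:averaged}) with
$W=\psi'(U_{i-1})$. This gives $E_P[U_n^++R(h)]\le n^{-1/2}$. For any event
$\Gamma$ we have
$\Gamma L_n(h)+(1-\Gamma)R(h)=\Gamma U_n+R(h)\le U_n^++R(h)$. So, after
rescaling, every $h\in H$ satisfies
\begin{equation}\label{eq:main}
E_P[\Gamma L_n(h)]+E_P[(1-\Gamma)R(h)]\le\|h\|/\sqrt n .
\end{equation}

Let $\Gamma_n=\{L_n\in C\}$ and $\alpha=\limsup_n\uP(\Gamma_n)$; we may
assume $\alpha>0$. Along a subsequence, choose $P_n\in K^*$ with
$0<P_n(\Gamma_n)\to\alpha$. For bounded $g$ define
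\[
q_n(g)=E_{P_n}[L_n(g)\mid\Gamma_n],\qquad
\nu_n(g)=E_{P_n}[(1-\Gamma_n)R(g)].
\]
Every closed half-space containing $C$ contains $q_n$, so $q_n\in C$. The
functional $\nu_n$ is positive, with $\nu_n(1)\le1-P_n(\Gamma_n)$. The sum
$R(1-\theta)$ telescopes to $(1-\tau_n)/n$, so $\nu_n(1-\theta)\le1/n$. By
compactness and Expression (\ref{eq:main}), there is a cluster point
$(q,\nu)$, with $q\in C$ and $\nu$ positive, such that
\[
\nu(1)\le1-\alpha,\qquad \nu(B_j^c)=0\ \ (j\le m),\qquad
\alpha q(h)+\nu(h)\le0\ \ (h\in H).
\]
The pairs satisfying these conditions form a nonempty compact set, which
shrinks as the family $B_1,\dots,B_m$ grows. So one pair satisfies them
for all positive events at once.

If $\nu=0$, then $q\in M$ and $\pi(q)=1$. Otherwise $d=\nu/\nu(1)$ belongs
to $\cD\subseteq M$. For $h\in H$ we then have $d(h)\le0$, so
\[
\alpha q(h)+(1-\alpha)d(h)\le\alpha q(h)+\nu(h)\le0 .
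\]
Thus $\alpha q+(1-\alpha)d\in M$, and $\pi(q)\ge\alpha$.

For the last statement, take $O=\{q:q(f)>t\}$ and $C=\{q:q(f)\ge t\}$.
$\Box$

\begin{Theorem}\label{th:criterion}
The weak law holds for a bounded $f$ if and only if
$\lE[f]\le q(f)\le\uE[f]$ whenever $\pi(q)>0$. It holds for all bounded
$f$ if and only if $\pi$ vanishes outside $M$.

Suppose $\cX$ is finite, and let $\cX_0=\{x:\uP(X_1=x)<1\}$. Then the weak
law and the strong law for $f$ are each equivalent to
\begin{equation}\label{eq:criterion}
\lE[f]\le p(f\mid\cX_0)\le\uE[f]
\qquad\text{for all $p\in M$ with }p(\cX_0)>0 .
\end{equation}
They hold for all $f$ if and only if $M$ is closed under conditioning on
$\cX_0$.
\end{Theorem}
{\em Proof.}
The first statement is Theorem \ref{th:limit} applied to half-spaces. The
statements about all $f$ follow from those about a single $f$ by
separation.

Let $\cX$ be finite. The point mass at any $x\notin\cX_0$ lies in $M$, so
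every positive event contains $x$. Hence all distributions on $\cX_0^c$
lie in $\cD$, and $\pi(p(\cdot\mid\cX_0))\ge p(\cX_0)$ for $p\in M$. Thus
the weak law implies Expression (\ref{eq:criterion}).

It remains to derive the strong law from Expression (\ref{eq:criterion}).
If $\cX_0$ is empty, then $M=\Delta$ and the law is trivial. Otherwise put
$h=(f-\uE[f])\,\cX_0$. Expression (\ref{eq:criterion}) gives $h\in H$.
Also $f-\uE[f]\le h$, because $f\le\uE[f]$ outside $\cX_0$. Use
Expression (\ref{eq:averaged}) with the $m=|\cX_0|$ positive events
$\cX\setminus\{x\}$, $x\in\cX_0$. Here $h^-\le m\|h\|(1-\theta)$, so for
any $[0,1]$-valued function $W$ of $X_{1:i-1}$,
\[
E_P[Wh(X_i)]\le E_P[\tau_{i-1}h^-(X_i)]
\le m\|h\|\,E_P[\tau_{i-1}-\tau_i].
\]
These bounds sum to at most $m\|h\|$. Lemma \ref{lem:maximal} in the
Appendix now gives
\[
\uP\bigl(\exists n\in[N,N+N']:S_n/n\ge\uE[f]+\epsilon\bigr)
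\le\frac{2\|h\|^2}{\epsilon^2N}+\frac{2m\|h\|}{\epsilon N}.
\]
The same argument applies to $-f$. $\Box$

\begin{Example}
For binary variables, describe $M$ by the interval of values of
$P(X_i=1)$. By Theorem \ref{th:criterion}, the laws fail exactly for the
intervals $[1-\delta,1]$ and $[0,\delta]$ with $0<\delta<1$. For the first
of these, $\pi(q)=\min\{1,\delta/q(\{0\})\}$. So for $\delta\le t<1$,
\[
\lim_{n\to\infty}\uP(\text{at least $nt$ of $X_1,\dots,X_n$ are zero})
=\delta/t .
\]
This is the bound that Markov's inequality gives from the marginals alone.
For these events positive irrelevance adds nothing in the limit, whereas
it gives exponential concentration for any interval $[a,b]$ with
$0<a\le b<1$.
\end{Example}

\section{Laws of large numbers for unbounded variables}

We again let the marginal sets vary. For a real function $f$, let
$f^{(c)}$ be its truncation to $[-c,c]$, and define
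$\uE_i[f]=\lim_{c\to\infty}\uE_i[f^{(c)}]$. The proof below shows that the
limit exists under either set of hypotheses. The integral condition in
part (b) is the one used by Zhang \cite{Zhang} under Peng's independence.

\begin{Theorem}\label{th:unbounded}
(a) Suppose $\uE_i[(f_i^{(c)})^2]\le v$ for all $i$ and $c$. Then
\[
\uP\bigl(\exists n\in[N,N+N']:S_n/n\ge\overline\mu_n+\epsilon\bigr)
\le\frac{8v}{\epsilon^2N}
+\frac{4\sqrt v}{\epsilon}\sum_{i=1}^{N+N'}\frac{r_{i-1}}{\max\{i,N\}} .
\]
Consequently the weak law holds if $r_n\to0$, and the strong law holds if
$\sum_nr_n/n<\infty$.

(b) Suppose $M_i=M$, $f_i=f$ and $\rho<1$. If
$\phi(u)=\uP(|f(X_1)|>u)$ is integrable over $(0,\infty)$, then the strong
law holds.
\end{Theorem}
{\em Proof.}
Fix $P\in K^*$; all estimates are uniform in $P$. Deviations below
$\underline\mu_n$ are handled by changing signs.

(a) For $c'>c$ we have $|f_i^{(c')}-f_i^{(c)}|\le(f_i^{(c')})^2/c$. So
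$\uE_i[f_i]$ exists and is within $v/c$ of $\uE_i[f_i^{(c)}]$. Both numbers
have absolute value at most $\sqrt v$. Put $Z_i=f_i^{(c)}(X_i)-\uE_i[f_i]$.
Then $E_P[Z_i^2]\le4v$, and by Expression (\ref{eq:budget}) we may take
$e_i=2\sqrt v\,r_{i-1}+v/c$ in Lemma \ref{lem:maximal}. Truncation changes
one of the first $N+N'$ terms with probability at most $(N+N')v/c^2$.
Letting $c\to\infty$ gives the inequality. The weak law follows by taking
$N'=0$, and the strong law by dominated convergence for series.

(b) The limit $\uE[f]$ exists because
$\uE[|f^{(c')}-f^{(c)}|]\le\int_c^\infty\phi(u)\,du$. Use Kolmogorov's
truncation $Z_i=f^{(i)}(X_i)-\uE[f^{(i)}]$. Then
\[
E_P[Z_i^2]\le v_i=8\int_0^iu\,\phi(u)\,du,\qquad
\sum_{i\ge1}\frac{v_i}{i^2}\le16\int_0^\infty\phi(u)\,du ,
\]
and by Expression (\ref{eq:budget}) we may take $e_i=2i\rho^{i-1}$. So the
bound in Lemma \ref{lem:maximal} tends to zero as $N\to\infty$, uniformly
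in $N'$.

Given $\eta>0$, choose $k$ with $\sum_{i>k}\phi(i)<\eta$, and then $c$ with
$k\phi(c)<\eta$. Outside an event of probability at most $2\eta$, the sums
$S_n$ and $\sum_{i\le n}f^{(i)}(X_i)$ differ by at most $kc$ for all
$n\le N+N'$. As $\uE[f^{(i)}]\to\uE[f]$, the strong law follows. $\Box$

\medskip
Both conditions on $r_n$ in part (a) are exact in the following family.

\begin{Example}
Take binary variables, $f_i(x)=x$, and $0<\delta<1/2$. At certain times,
called coin times, $M_i$ contains only the uniform distribution. At other
times $M_i$ is given by $P(X_i=1)\in[1-\delta,1]$. If there are $c(n)$ coin
times up to $n$, then $r_n=2^{-c(n)}$. We claim that the weak law holds if
and only if $c(n)\to\infty$, and that the strong law holds if and only if
$\sum_n2^{-c(n)}/n<\infty$. So for the strong law, $(1+\eta)\log_2\ln n$
coins among the first $n$ variables suffice when $\eta>0$, and
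$\log_2\ln n$ do not.

Sufficiency is Theorem \ref{th:unbounded}. For necessity, let $P_0$ toss
independent fair coins at coin times and set all other variables to one.
Let $Q$ do the same, except that each block $(2^k,2^{k+1}]$ is
independently selected with probability $\delta r_{2^{k+1}}$, and in a
selected block the variables at non-coin times are zero. Put $P=(P_0+Q)/2$.

Expression (\ref{eq:onesided}) holds for all events at coin times and at
time one. At any other time $i$, in block $k$, a function $h\in H_i$
satisfies $\delta h(0)^+\le-h(1)$. So for large $A\subseteq\cX^{i-1}$,
\[
2E_P[A\,h(X_i)]\le r_{i-1}h(1)+\delta r_{2^{k+1}}h(0)^+\le0 ,
\]
and $P\in K^*$ by Lemma \ref{lem:lower}.

Call block $k$ sparse if $c(2^{k+1})<k$. At the end of a selected sparse
block, $S_n/n\le1/2+o(1)$ while $\underline\mu_n=1-\delta+o(1)$. If $c(n)$
is bounded, all late blocks are sparse and are selected with a fixed
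positive probability, so the weak law fails. If $\sum_nr_n/n=\infty$, then
$\sum_kr_{2^{k+1}}=\infty$, and blocks that are not sparse contribute at
most $\sum_k2^{-k}$. By the Borel--Cantelli lemma, $Q$ almost surely
selects infinitely many sparse blocks, so the strong law fails.
\end{Example}

\section{Discussion}

Positive irrelevance says nothing directly about events of lower
probability zero, but it constrains their unions with positive events.
Unless the common marginal set contains a zero-one measure, every joint
measure gives some positive event exponentially small probability. The
unconstrained events can then affect the exponent of large deviations, but
not the laws of large numbers. Those who condition only on events of
positive lower probability can therefore keep these laws after a simple
check on the marginals.

Cozman \cite{Cozman} ends by asking whether disintegrability can be
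dispensed with, especially for unbounded variables. Our proofs avoid it
because irrelevance is imposed on events, and bounded functions are uniform
limits of simple ones. The same remark covers his weak irrelevance, which
gives $E_P[A(X_i-\uE[X_i])]\le0$ for all events $A$ determined by
$X_{1:i-1}$. Suppose $E_P$ is linear and monotone on the variables
involved, and $E_P[(X_i-\uE[X_i])^2]\le v$. Apply Lemma \ref{lem:maximal}
to $Z_i=(X_i-\uE[X_i])^{(c)}$, with $e_i=v/c$, and let $c\to\infty$ as in
Theorem \ref{th:unbounded}. An upward deviation between times $N$ and
$N+N'$ then has probability at most $2v/(\epsilon^2N)$, under finite
additivity alone.

Two points are not settled here when $\rho=1$. The upper bound in
Theorem \ref{th:limit} is for convex sets, so it does not in general give
the exact limit for a two-sided deviation. Also, the equivalence of the
weak and strong laws is proved only for finite $\cX$.

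\appendix

\section{Two auxiliary results}

The first result is a routine combination of the minimax theorem with
Cram\'er's theorem.

\begin{Lemma}\label{lem:cramer}
Let $C\subseteq\Delta$ be nonempty and convex, $f$ bounded,
$I_C(t)<\infty$, and $\eta>0$. There is $q\in C$ such that
$q^\infty(S_m\ge m(t-\eta))\ge e^{-m(I_C(t)+\eta)}$ for all large $m$.
\end{Lemma}
{\em Proof.}
Put $\gamma=\eta/2$, $c=I_C(t)+\gamma$ and $s_0=c/\gamma$. The function
$st-\ln q(e^{sf})$ is continuous and convex in $q$, and continuous and
concave in $s$. As $[0,s_0]$ is compact, the minimax theorem \cite{Sion}
lets us exchange $\inf_{q\in C}$ and $\max_{0\le s\le s_0}$. So for some
$q\in C$ this function is at most $c$ on $[0,s_0]$.

Choose $g$ with finitely many values and $f\le g\le f+\gamma$. The concave
function $\chi(s)=s(t-\gamma)-\ln q(e^{sg})$ vanishes at zero and is at
most $c-s\gamma$ on $[0,s_0]$. Hence it is nonpositive from $s_0$ on, and
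$\sup_{s\ge0}\chi(s)\le c$. Under $q^\infty$ the $g(X_i)$ are independent
and identically distributed with finitely many values. Cram\'er's theorem
\cite[Corollary 2.2.19]{DZ} states that
\[
\lim_{m\to\infty}\frac1m\ln q^\infty
\Bigl(\sum_{i\le m}g(X_i)\ge m(t-\gamma)\Bigr)=-\sup_{s\ge0}\chi(s).
\]
The lemma follows because $f\ge g-\gamma$. $\Box$

\medskip
The second result is a one-sided form of the H\'ajek--R\'enyi inequality
\cite{HR}, with an error term. We give the usual stopping argument in a
form that uses no conditional expectations.

\begin{Lemma}\label{lem:maximal}
Let $Z_i$ be a bounded function of $X_{1:i}$, and let
$Y_n=Z_1+\dots+Z_n$. Suppose $E_P[WZ_i]\le e_i$ for every $[0,1]$-valued
function $W$ of $X_{1:i-1}$. With $a_i=\epsilon\max\{i,N\}$,
\[
P\bigl(\exists n\in[N,N+N']:Y_n\ge n\epsilon\bigr)
\le\sum_{i=1}^{N+N'}\Bigl(\frac{E_P[Z_i^2]}{a_i^2}+\frac{2e_i}{a_i}\Bigr).
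\]
Here $\sum_{i\ge1}a_i^{-2}\le2/(\epsilon^2N)$.
\end{Lemma}
{\em Proof.}
Let $\sigma$ be the first $i\le N+N'$ with $Y_i\ge a_i$, or $N+N'$ if there
is none. Since $((y+z)^+)^2\le(y^++z)^2$ and $a_i$ is nondecreasing,
\[
\Bigl(\frac{Y_i^+}{a_i}\Bigr)^2\le\Bigl(\frac{Y_{i-1}^+}{a_{i-1}}\Bigr)^2
+\frac{2Y_{i-1}^+Z_i+Z_i^2}{a_i^2}.
\]
The variable $W_i=\{\sigma\ge i\}\,Y_{i-1}^+/a_i$ is a $[0,1]$-valued
function of $X_{1:i-1}$. Summing up to $\sigma$, we get
\[
\Bigl(\frac{Y_\sigma^+}{a_\sigma}\Bigr)^2
\le\sum_{i=1}^{N+N'}\Bigl(\frac{Z_i^2}{a_i^2}+\frac{2W_iZ_i}{a_i}\Bigr).
\]
The left side is at least one on the event in the lemma, so taking
expectations gives the inequality. The last statement follows from
$\sum_{i>N}i^{-2}\le1/N$. $\Box$

\begin{thebibliography}{99}

\bibitem{CBL} N. Cesa-Bianchi and G. Lugosi.
{\em Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem{Cozman} F. G. Cozman.
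Concentration inequalities and laws of large numbers under epistemic
irrelevance. arXiv:0810.2821; revised version of a paper at ISIPTA 2009.

\bibitem{CM} G. de Cooman and E. Miranda.
Weak and strong laws of large numbers for coherent lower previsions.
{\em J. Statist. Plann. Inference}, 138:2409--2432, 2008.

\bibitem{DZ} A. Dembo and O. Zeitouni.
{\em Large Deviations Techniques and Applications}, 2nd edition.
Springer, 1998.

\bibitem{DS} L. E. Dubins and L. J. Savage.
{\em How to Gamble If You Must}. McGraw-Hill, 1965.

\bibitem{Giron} F. J. Giron and S. Rios.
Quasi-Bayesian behaviour: a more realistic approach to decision making?
In {\em Bayesian Statistics}, pages 17--38. Valencia University Press, 1980.

\bibitem{HR} J. H\'ajek and A. R\'enyi.
Generalization of an inequality of Kolmogorov.
{\em Acta Math. Acad. Sci. Hungar.}, 6:281--283, 1955.

\bibitem{Hoeffding} W. Hoeffding.
Probability inequalities for sums of bounded random variables.
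{\em J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{Hu} F. Hu.
On Cram\'er's theorem for capacities.
{\em C. R. Acad. Sci. Paris, Ser. I}, 348:1009--1013, 2010.

\bibitem{Lacker} D. Lacker.
A non-exponential extension of Sanov's theorem via convex duality.
arXiv:1609.04744, 2016.

\bibitem{Li} X. Li.
Pseudo-independence, independence and related limit theorems under
sublinear expectations. arXiv:2105.14928, 2021.

\bibitem{Peng} S. Peng.
{\em Nonlinear Expectations and Stochastic Calculus under Uncertainty}.
Springer, 2019.

\bibitem{Sion} M. Sion.
On general minimax theorems. {\em Pacific J. Math.}, 8:171--176, 1958.

\bibitem{TZ} P. Ter\'an and J. M. Zapata.
On independence and large deviations for sublinear expectations.
arXiv:2410.14650, 2024.

\bibitem{Walley} P. Walley.
{\em Statistical Reasoning with Imprecise Probabilities}.
Chapman and Hall, 1991.

\bibitem{Zhang} L.-X. Zhang.
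Rosenthal's inequalities for independent and negatively dependent random
variables under sub-linear expectations with applications.
{\em Sci. China Math.}, 59:751--768, 2016.

\end{thebibliography}

\end{document}
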